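# Sharp Neighborhood-Size Limits for Expectile Aggregation in a Heterophilic Gaussian Scale Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Lan (2026) showed that expectile aggregation can classify nodes whose heterophilic neighborhoods differ only in scale, provided that the neighborhoods are sufficiently large. We determine how large they must be, and how much additional expectile levels can help. We use their one-step model with $K$ classes and scalar Gaussian messages. We assume a common mean, a same-class neighbor probability of at most $1/(2K)$, and enough neighbors to outweigh the self-message. The classifier may be any function of $m$ exact expectiles at levels fixed in advance. For large $K$ and $\log m\le K/\sqrt{\log K}$, the smallest neighborhood size at which some choice of class scales and levels permits a prescribed constant accuracy is of order

$$\frac{K^4}{\min\{m,\log(mK)\}^3}.$$

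This yields an exponential separation between aggregation statistics. At neighborhood size $K^3$, there are class scales for which $O(K^{1/3})$ quantiles, or $O(K^{1/3})$ means of ReLU features, suffice, whereas the number of expectiles required is $\exp\{\Theta(K^{1/3})\}$.

**Keywords:** Graph Neural Networks; Expectile Aggregation; Heterophily; Classification Lower Bounds; Gaussian Scale Mixtures

## 1 Introduction

A graph neural network compresses each neighborhood into a few statistics. On a heterophilic graph, the label of a node may affect the spread of its neighbors' messages without affecting their average. The choice of statistics then determines how many neighbors are needed to recover the label.

Zhu and Lan (2026) proposed expectiles for this purpose. Their Theorem 3 concerns $K$ Gaussian classes that differ mainly in scale. It shows that a single expectile, followed by nearest-center classification, eventually has smaller risk than every classifier based on the mean. The bound on the risk ratio decays exponentially in the neighborhood size $d$, with constants that depend on $K$, the level and the class distributions.

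This guarantee could be improved in several ways. One could tune the level, replace the nearest-center rule by the Bayes rule, or look for more favorable class scales. One could also use many levels at once. The last option appears especially promising, because the full expectile curve determines a distribution (Newey and Powell, 1987).

We determine the combined effect of these changes for scalar messages with a common mean. A single expectile needs order $K^4$ neighbors to reach constant accuracy, whatever the level, classifier and scales. With $m$ levels and favorable scales, the requirement falls by a factor of order $m^3$, but only until $m$ reaches order $\log K$. A polynomial number of further levels changes only the constant. Quantiles and means of ReLU features continue to improve well beyond this point.

The reason is that an expectile responds to the magnitude of every message. The largest messages make its position fluctuate, so a level chosen in advance rarely lands among much smaller messages. When no level lands among them, the small messages enter only through their sum.

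### 1.1 Related works

The closest result is Theorem 3 of Zhu and Lan (2026), whose model we adopt. It gives a sufficient neighborhood size for one level, without a converse. Ma et al. (2022) showed that distinguishable neighborhood distributions permit classification under heterophily. Wang et al. (2024) quantified this for mean aggregation with orthogonal class means, where separation grows with the square root of the degree. Our lower bounds concern classes with equal means and allow arbitrary classifiers and any number of expectile channels.

A second line of work counts the aggregators needed for injectivity. Corso et al. (2020) proved that $d$ continuous aggregators are necessary to distinguish all real multisets of size $d$. Amir et al. (2023) showed that sums of piecewise linear features are not injective, since points within one linear piece can be moved without changing their sum. We use this observation too. Non-injectivity alone does not bound classification risk, however, and for expectiles the pieces depend on the data.

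In statistics, expectiles are often treated as an alternative description of the information in quantiles. Jones (1994) identified them as the quantiles of a transformed distribution, and Schulze Waltrup et al. (2015) recovered quantiles from a fine grid of expectiles. We give a classification problem in which any such grid must be exponentially larger than the set of quantiles it replaces.

### 1.2 Contributions

Theorem 1 bounds the accuracy of every classifier based on $m$ expectiles in the common-mean model. The bounds are nonasymptotic and uniform over the levels and class scales. Theorem 2 constructs scales and classifiers that match them at constant accuracy, and treats quantiles and ReLU means on the same scales.

Theorem 3 combines the two into the order $K^4/\min\{m,\log(mK)\}^3$. It holds for large $K$, same-class probability at most $1/(2K)$, and $\log m\le K/\sqrt{\log K}$. Corollary 1 gives the exponential separation.

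**Outline.** Section 2 defines the aggregation statistics. Section 3 states the model and results, and Section 4 concludes. All proofs and auxiliary lemmas appear in the Supplementary Material that follows.

## 2 Aggregation with Several Expectile Levels

### 2.1 Notation

A root node has label $Y\in\{1,\dots,K\}$, a self-message $Z_0$ and $n=d-1$ neighbor messages $Z_1,\dots,Z_n$, all real valued. Write $\mathbf Z=(Z_0,\dots,Z_n)$ and

$$\overline Z=\frac1d\sum_{j=0}^nZ_j,\qquad \widehat\pi(t)=\frac1d\sum_{j=0}^n(Z_j-t)_+.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\alpha$ or $\delta$ indicates dependence on that parameter.

### 2.2 Expectile Aggregation

For $\tau\in(0,1)$, the empirical expectile $\widehat r_\tau$ solves $\tau\sum_j(Z_j-t)_+=(1-\tau)\sum_j(t-Z_j)_+$. Equivalently, it is the root of

$$t-\overline Z-\kappa\,\widehat\pi(t)=0,\qquad \kappa=\frac{2\tau-1}{1-\tau}.\tag{1}$$

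The left side is strictly increasing in $t$, with slope at least one when $\kappa\ge0$.

We study $\mathbf r_m=(\widehat r_{\tau_1},\dots,\widehat r_{\tau_m})$. The levels may depend on all model parameters, or on independent training data, but not on the neighborhood being classified. As in the risk analysis of Zhu and Lan, the expectiles are exact.

Weights and biases add nothing to this representation. The $\tau$-expectile of the messages $wZ_j+b$ is $w\widehat r_\tau+b$ for $w\ge0$ and $w\widehat r_{1-\tau}+b$ for $w<0$. Thus $\mathbf r_m$ covers a scalar-input layer of width $m$ with a separate level in each channel. A layer with one shared level is covered by $m=2$ at every width.

### 2.3 Quantiles and ReLU Means

We compare expectiles with two other summaries of the same messages. The sample quantile at level $p$ is the $\lceil pd\rceil$-th smallest message. A *ReLU mean* is $\widehat\pi(t)$ for a fixed $t$, that is, mean aggregation after a ReLU unit with a bias. By (1), once $\overline Z$ is known, an expectile with $\tau\ne\frac12$ also reveals one value of $\widehat\pi$, but at a random point.

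## 3 Theoretical Analysis of Expectile Aggregation

### 3.1 Definitions and Assumptions

There are $K\ge3$ equally likely classes, with message laws $G_1,\dots,G_K$. Given $Y=y$, the messages are independent and $Z_0\sim G_y$. Each neighbor has class $y$ with probability $\eta$ and each other class with probability $(1-\eta)/(K-1)$. Its message therefore has law

$$F_y=(1+q)\overline F-qG_y,\qquad \overline F=\frac1K\sum_bG_b,\qquad q=\frac{1-K\eta}{K-1}.\tag{2}$$

**Assumption 1** (Heterophilic scale model). We have $G_b=\mathcal N(0,\sigma_b^2)$ with $0<\sigma_1<\dots<\sigma_K$. Moreover, $0\le\eta<1/K$ and $nq>1$.

After centering, this is the common-mean case of Assumption 5 of Zhu and Lan. Their condition $nq>1$ says that the neighbors outweigh the self-message. Put

$$\rho=\sigma_K/\sigma_1,\qquad\lambda=q^2Kn.$$

We always have $\lambda\le4d/K$, and $\lambda\ge n/(4K)$ when $\eta\le1/(2K)$. For a statistic $S$, define

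$$\operatorname{Acc}(S)=\sup_f\Pr\{f(S)=Y\},$$

where $f$ ranges over all measurable classifiers.

### 3.2 Arbitrary Class Scales: A Bound on Accuracy

**Theorem 1** (Accuracy bounds). *Under Assumption 1, the following hold for all scales, all $m\ge1$ and all levels.*

*(a) The entire neighborhood satisfies*
$$\operatorname{Acc}(\mathbf Z)\le\frac CK(1+\log\rho)(1+\lambda^{1/3}).$$

*(b) The expectiles satisfy*
$$\operatorname{Acc}(\mathbf r_m)\le\frac CK\log(md)\,(1+\lambda^{1/3}).$$

*(c) If $d\ge K^3$ and $0<\delta\le\frac12$, then*
$$\operatorname{Acc}(\mathbf r_m)\le\delta+\frac CK\Big\{\log(md)+\big(m+\log\tfrac1\delta\big)\lambda^{1/3}\Big\}.$$

Part (a) says that each doubling of scale holds at most order $1+\lambda^{1/3}$ distinguishable classes. Part (b) says that expectiles can use only order $\log(md)$ doublings, however many the model offers. Part (c) shows that, for large neighborhoods, each level also contributes only a bounded number of doublings to the main term. The proof is in Section S2.

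### 3.3 Favorable Class Scales: Matching Constructions

To exploit a wide range of scales, we divide the classes into at most $M$ groups. Let $k=\lceil K/M\rceil$, write $K-b=gk+j$ with integers $g\ge0$ and $0\le j<k$, and set

$$\sigma_b=B^{-g}\Big(2-\frac jk\Big).\tag{3}$$

Here $B\ge2$ is an absolute constant fixed in Section S3. Let $c_1=1/(28\log B)$.

**Theorem 2** (Attainable accuracy). *Suppose that Assumption 1 holds.*

*(a) If $\sigma_b=1+b/K$, the nearest-center classifier based on $\widehat r_{2/3}$ has error probability at most $CK^3/\lambda$.*

*(b) For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $K\ge C_\delta$, let $1\le M\le K/\sqrt{\log K}$ be an integer, and suppose that $\lambda\ge C_\delta(K/M)^3$. On the scales (3), accuracy at least $1-\delta$ is attained by each of:*

1. *$3M$ ReLU means;*
2. *$2M$ sample quantiles, provided that $d\ge C_\delta M^2$;*
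3. *$m$ expectiles, provided that $M\le c_1\min\{m,\log(md)\}$.*

The powers have a simple interpretation when $q$ is of order $1/K$. In part (a), moving to an adjacent label changes a fraction $1/K$ of the messages by a relative amount $1/K$. The resulting signal $K^{-2}$ must exceed the noise $d^{-1/2}$. In part (b), each group poses the same problem with $K/M$ classes and $d/M$ messages, which gives $d\asymp K^4/M^3$. The proof is in Section S3.

### 3.4 Neighborhood Size and the Number of Levels

For $\alpha\in(0,1)$ and a given $\eta$, let $d_\alpha(K,m)$ be the smallest $d$ for which some scales satisfying Assumption 1 and some $m$ levels give $\operatorname{Acc}(\mathbf r_m)\ge\alpha$. The scales are chosen in favor of the classifier, so a lower bound on $d_\alpha$ applies to every instance of the model.

**Theorem 3** (Sharp neighborhood size). *Fix $\alpha\in(0,1)$. Let $K$ be sufficiently large in terms of $\alpha$, and suppose that $0\le\eta\le1/(2K)$ and $\log m\le K/\sqrt{\log K}$. Then*

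$$\frac{c_\alpha K^4}{\min\{m,\log(mK)\}^3}\le d_\alpha(K,m)\le\frac{C_\alpha K^4}{\min\{m,\log(mK)\}^3}.$$

*The lower bound holds for all $0\le\eta<1/K$.*

For a common mean, Theorem 3 of Zhu and Lan bounds the expectile risk by $\exp(-\gamma d+B_K)$ for $d\ge d_0$. Our result shows that, for large $K$, any valid constants in such a bound satisfy

$$\max\{d_0,(B_K+\log2)/\gamma\}\ge cK^4.$$

The results also support their method when the scales are comparable. If $\rho$ is bounded, Theorem 1(a) shows that every classifier needs order $K^4$ neighbors. For equally spaced scales and $\eta\le1/(2K)$, their single-level classifier attains this order. When the scales are widely spread, other statistics do much better.

**Corollary 1** (Exponential separation). *Fix $\alpha\in(0,1)$ and $a\in(0,\frac45)$. Let $0\le\eta\le1/(2K)$ and $d=\lceil K^{4-3a}\rceil$. For all sufficiently large $K$, there are scales satisfying Assumption 1 on which accuracy $\alpha$ is attained by $O(K^a)$ quantiles, by $O(K^a)$ ReLU means, and by $\exp\{O(K^a)\}$ expectiles. On every choice of scales, accuracy $\alpha$ requires at least $\exp(c_\alpha K^a)$ expectiles.*

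The example has $\log\rho$ of order $K^a$. By Theorem 1(a), such a range is necessary for any classifier to succeed at this neighborhood size. Theorem 3 and Corollary 1 are proved in Section S4.

## 4 Conclusion

We determined the order of the neighborhood size that expectile aggregation requires in the common-mean Gaussian model of Zhu and Lan, over the parameter range of Theorem 3. One level is optimal in order for equally spaced scales. Additional levels give diminishing returns beyond order $\log K$, and exponentially many may be needed to match quantiles or ReLU means.

Two directions remain. First, our bounds concern one exact aggregation step with scalar messages. They do not cover vector features, unequal means, smoothed expectiles or several layers. Second, the lower bounds rely on levels fixed in advance. Every order statistic other than the extremes is an expectile at a level chosen from the neighborhood. Corollary 1 therefore gives a quantitative reason to study the node-adaptive levels that Zhu and Lan suggest.

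## Supplementary Material

### S1 Preliminaries

Write $P_y$ for probability given $Y=y$, and let $\xi$ be standard normal with density $\varphi$. Assumption 1 gives

$$qK\le2,\qquad n\ge K,\qquad nq\ge\lambda/2,\qquad n/K\ge\lambda/4.$$

In $F_y$, every class other than $y$ has weight between $1/K$ and $2/K$. Let $\pi_b(t)=\mathbb E(\sigma_b\xi-t)_+$ and $\overline\pi=K^{-1}\sum_b\pi_b$.

For a statistic $S$ and a set $A$ of labels, define

$$\mathcal K_S(A)=\sup_f\sum_{y\in A}P_y\{f(S)=y\}=\int\max_{y\in A}dP_y^S,$$

where $P_y^S$ is the law of $S$. The logarithm of this quantity is known as maximal leakage (Issa et al., 2020). For the full label set, $\mathcal K_S=K\operatorname{Acc}(S)$. We use three elementary properties.

- **(P1)** $\mathcal K_S$ is monotone and subadditive in $A$, and $\mathcal K_S(A)\le|A|$.
- **(P2)** If $A$ consists of consecutive labels, then $\mathcal K_S(A)\le1+\sum_{y,y+1\in A}\operatorname{TV}(P_y^S,P_{y+1}^S)$. Indeed, the maximum of the densities is at most the first density plus the positive parts of the successive differences.
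- **(P3)** If one map $\Phi$ satisfies $P_y\{S\ne\Phi(T)\}\le\delta$ for all $y\in A$, then $\mathcal K_S(A)\le\mathcal K_T(A)+\delta|A|$.

We also use the following standard facts.

- **(F1)** Sums of independent log-concave variables are log-concave. A log-concave density with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Being unimodal, it is within total variation distance $|x|/s$ of its translate by $x$.
- **(F2)** The empirical distribution function of $N$ independent draws from $F$ satisfies $\Pr\{\sup|F_N-F|>x\}\le2e^{-2Nx^2}$ (Massart, 1990).
- **(F3)** For bounded $u$, we have $\sigma\frac{d}{d\sigma}\mathbb Eu(\sigma\xi)=\mathbb E[u(\sigma\xi)(\xi^2-1)]$. In particular, $\operatorname{TV}(\mathcal N(0,\sigma^2),\mathcal N(0,\sigma'^2))\le|\log(\sigma'/\sigma)|$.
- **(F4)** If $N\sim\operatorname{Bin}(n-1,p)$, then $\mathbb E(N+1)^{-1}\le1/(np)$.

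### S2 Proof of Theorem 1

We first bound the information in a statistic that observes some ranges of magnitudes exactly and retains only counts and sums elsewhere. We then reduce expectiles to such statistics.

#### S2.1 Information within a range of scales

For $i\in\mathbb Z$, define the *shell* $I_i=[2^i,2^{i+1})$ and the *window* $W_i=\{b:\sigma_b\in I_i\}$. Put $w_i=|W_i|$, and let $i^*$ be the index with $K\in W_{i^*}$.

A *marking* of size $J$ consists of all indices above $i^*$ together with $J$ indices at most $i^*$, including $i^*$. A *gap* $\Gamma$ is a maximal run of unmarked indices. There are at most $J$ gaps. Put $U_\Gamma=\bigcup_{i\in\Gamma}I_i$. The statistic $T$ associated with the marking records:

- the self-message;
- the multiset of neighbor messages whose absolute values lie in marked shells;
- the number and the sum of the neighbor messages in each interval $U_\Gamma$ and each interval $-U_\Gamma$.

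**Lemma S1.** *(i) Every window satisfies $\mathcal K_{\mathbf Z}(W_i)\le C(1+\lambda^{1/3})$.*

*(ii) For a marking of size $J$ and any finite set $\mathcal L$ of indices,*
$$\sum_{i\in\mathcal L}\mathcal K_T(W_i)\le C(|\mathcal L|+J\lambda^{1/3}).$$

*Proof.* **Step 1: adjacent classes.** Fix an integer $k\ge1$. Consider $y,y+1\in W_i$ such that at least $k$ classes of $W_i$ exceed $y+1$, and put $\ell_y=\log(\sigma_{y+1}/\sigma_y)$. By independence and (F3), the self-message adds at most $\ell_y$ to the total variation distance between these two classes.

For the neighbors, it suffices to consider symmetric test functions $h(Z_1,\dots,Z_n)\in[0,1]$. Let $\mathbb E_\theta$ refer to independent neighbors with law $F^\theta=(1-\theta)F_y+\theta F_{y+1}$. Define the Hájek (1968) projection

$$u(z)=\mathbb E_\theta h(z,Z_2,\dots,Z_n)-\mathbb E_\theta h.$$

Since $F_{y+1}-F_y=q(G_y-G_{y+1})$, (F3) gives

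$$\frac d{d\theta}\mathbb E_\theta h=-nq\int_{\sigma_y}^{\sigma_{y+1}}\mathbb E[u(\sigma\xi)(\xi^2-1)]\frac{d\sigma}\sigma.\tag{S1}$$

The projections $u(Z_j)$ are orthogonal, so $n\int u^2dF^\theta\le\operatorname{Var}_\theta h\le1$. For $\sigma\in[\sigma_y,\sigma_{y+1}]$, each of the $k$ higher classes has density at least half that of $\mathcal N(0,\sigma^2)$. Hence

$$\mathbb Eu(\sigma\xi)^2\le v^2:=\frac{2K}{nk},\qquad nqv=\sqrt{2\lambda/k}.\tag{S2}$$

By Cauchy–Schwarz and integration over $\theta$, the distance between the two classes is at most $C\ell_y(1+\sqrt{\lambda/k})$. Remove the top $k$ classes of the window and apply (P2) to the rest. Since $\sum\ell_y\le\log2$,

$$\mathcal K_{\mathbf Z}(W_i)\le k+C+C\sqrt{\lambda/k}.$$

Taking $k=\lceil\lambda^{1/3}\rceil$ proves (i).

**Step 2: smoothness inside a gap.** Let $D$ be the distance from $i$ to the marking. At most $3J$ nonempty windows have $D\le1$, and (i) covers them. Now let $W_i$ be nonempty with $D\ge2$. Let $\Gamma$ be its gap and put $Q=\max_{j\in\Gamma}2^j\sqrt{w_j}$.

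Repeat Step 1 with $h$ a function of the neighbor part of $T$. We claim that, if $z,z'$ both lie in $U_\Gamma$ or both lie in $-U_\Gamma$, then

$$|u(z)-u(z')|\le\Lambda|z-z'|+e^{-cn/K},\qquad\Lambda=\frac{C\sqrt{K/n}}Q.\tag{S3}$$

Let $j$ attain $Q$. At least $w_j/3$ classes of $W_j$ differ from $y$ and $y+1$, because $w_i\ge3$. Each has density at least $c2^{-j}$ on $I_j$. Thus $F^\theta$ has the uniform law on $I_j$ as a mixture component of weight $p=cw_j/K$.

Let $N\sim\operatorname{Bin}(n-1,p)$ count the messages among $Z_2,\dots,Z_n$ drawn from this component. Condition on their indices and on the values of the others. For $z\in U_\Gamma$, the statistic then depends on $z$ and these $N$ messages only through their total. When $N\ge1$, (F1) shows that replacing $z$ by $z'$ changes its law by at most $C|z-z'|/(2^j\sqrt N)$ in total variation.

We have $\Pr(N=0)\le e^{-cn/K}$, and (F4) gives $\mathbb E[N^{-1/2};N\ge1]\le\sqrt{2/(np)}$. This proves (S3) on $U_\Gamma$. For $-U_\Gamma$, use the uniform law on $-I_j$.

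**Step 3: an improved derivative bound.** Put $R=2^{D-1}$ and $\varepsilon=\Lambda\sigma+e^{-cn/K}$. Since $[\sigma/R,R\sigma]\subset U_\Gamma$, (S3) yields

$$|u(\sigma x)-u(\sigma)|\le\varepsilon(2+x)\qquad(1/R\le x\le R).$$

Averaging over $x\in[1,2]$ and using (S2) gives $|u(\sigma)|\le C(v+\varepsilon)$.

Because $\mathbb E[\xi^2-1;\xi>0]=0$, we may subtract $u(\sigma)$ from $u(\sigma\xi)$ on $\{\xi>0\}$. Use the last display on $[1/R,R]$. On the rest of the positive half-line, use Cauchy–Schwarz and the fact that the integral of $(x^2-1)^2\varphi(x)$ there is at most $C/R$. The negative half-line is treated in the same way. We obtain

$$|\mathbb E[u(\sigma\xi)(\xi^2-1)]|\le C(\varepsilon+2^{-D/2}v).$$

Also $nq\,e^{-cn/K}\le(2n/K)e^{-cn/K}\le C$ and $nq\Lambda\sigma\le C\sqrt\lambda/x_i$, where $x_i=2^{-i}Q$. Substituting in (S1) and summing as before gives

$$\mathcal K_T(W_i)\le k+C+C\sqrt{2^{-D}\lambda/k}+C\sqrt\lambda/x_i.$$

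**Step 4: summation over a gap.** Take $k=\lceil(2^{-D}\lambda)^{1/3}\rceil$. Since we also have $\mathcal K_T(W_i)\le w_i\le x_i^2$,

$$\mathcal K_T(W_i)\le C+C2^{-D/3}\lambda^{1/3}+C\min\{x_i^2,\sqrt\lambda/x_i\}.$$

Within one gap, each value of $D$ occurs at most twice, so the middle terms sum to at most $C\lambda^{1/3}$. The last terms form two geometric series that meet at $x_i\asymp\lambda^{1/6}$, so they also sum to at most $C\lambda^{1/3}$. There are at most $J$ gaps, which proves (ii). ∎

#### S2.2 Expectiles miss the small scales

Let $b_j$ be the class of message $j$, with $b_0=Y$. Put $V_\pm=\sum_{j:\,\pm Z_j>0}\sigma_{b_j}^2$.

**Lemma S2.** *Condition on all message classes and signs. For every $\tau\in(0,1)$ and $t>0$, the probability that $|\widehat r_\tau|\le t$ is at most $4dt/\sqrt{\min(V_+,V_-)}$.*

*Proof.* By reflection, assume $\tau\ge\frac12$. The function $\psi(x)=x_+-\frac{1-\tau}\tau(-x)_+$ is $1$-Lipschitz, and $\sum_j\psi(Z_j-\widehat r_\tau)=0$. Thus $|\widehat r_\tau|\le t$ implies $|\sum_j\psi(Z_j)|\le dt$.

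Condition further on the negative messages. Then $\sum_j\psi(Z_j)$ is a constant plus a sum of independent half-normal variables, with variance $(1-2/\pi)V_+$. Apply (F1). ∎

**Lemma S3.** *There is a set $\mathcal L$ of at most $C\log(md)$ indices such that the set $A$ of classes outside $\bigcup_{i\in\mathcal L}W_i$ satisfies $\mathcal K_{\mathbf r_m}(A)\le C\log K$.*

*Proof.* Let $k_0=\lceil2\log K\rceil$. If $K\le k_0$, take $\mathcal L$ empty. Otherwise, put

$$s=\sigma_{K-k_0+1},\qquad t=\frac s{mdK}.$$

Call a class *small* if $\sigma_b\le t/d$, and denote the small classes by $1,\dots,K'$. The other classes occupy at most $k_0+2+\log_2(md^2K)$ windows. Let $\mathcal L$ index these windows. It remains to bound $\mathcal K_{\mathbf r_m}(\{1,\dots,K'\})$.

Let $y$ be small. Each neighbor is positive and has scale at least $s$ with probability at least $k_0/(2K)$. Since $n\ge K$, we get $P_y(V_+<s^2)\le1/K$, and likewise for $V_-$. By Lemma S2, all $m$ expectiles lie outside $[-t,t]$ except with probability $6/K$. By Chebyshev's inequality, all messages from small classes lie inside $[-t,t]$ except with probability $1/d\le1/K$.

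When both events hold, replace the messages from small classes by their average. This changes neither $\overline Z$ nor the values of $\widehat\pi$ outside $[-t,t]$. By (1), it leaves all $m$ expectiles unchanged. Let $S$ consist of the sum of these messages and the list of all other messages. By (P3),

$$\mathcal K_{\mathbf r_m}(\{1,\dots,K'\})\le7+\mathcal K_S(\{1,\dots,K'\}).$$

For $y+1\le K'-k_0$, couple the neighbor classes under $P_y$ and $P_{y+1}$. Independently with probability $q$, a neighbor has class $y+1$ under the first law and $y$ under the second. Otherwise its two classes agree. Let $N$ count the disagreements. Let $N'$ count neighbors with class in $(K'-k_0,K']$, an event of probability $p\ge k_0/K$ for each neighbor.

Given the coupled classes, the listed messages have the same law in both models. The sum is an independent centered Gaussian, with variances $V$ and $V'$ satisfying

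$$|V-V'|\le(N+1)(\sigma_{y+1}^2-\sigma_y^2),\qquad\min(V,V')\ge N'\sigma_{K'-k_0}^2.$$

No neighbor is counted in both $N$ and $N'$, so (F4) gives $\mathbb E[N/(N'+1)]\le q/p\le2$. Also $\Pr(N'=0)\le1/K$. Hence (F3) implies

$$\operatorname{TV}(P_y^S,P_{y+1}^S)\le\frac1K+C\,\frac{\sigma_{y+1}^2-\sigma_y^2}{\sigma_{K'-k_0}^2}.$$

These bounds sum to at most $C$. By (P1) and (P2), $\mathcal K_S(\{1,\dots,K'\})\le k_0+C$. ∎

#### S2.3 Each level occupies few shells

**Lemma S4.** *Let $d\ge K^3$ and $0<\delta\le\frac12$. There is a marking of size at most $C(m+\log\frac1\delta)$ such that, for every $y<K$, all $|\widehat r_{\tau_l}|$ lie in marked shells with $P_y$-probability at least $1-\delta-Cm/K$.*

*Proof.* The average message law $(G_y+nF_y)/d$ gives weight at most $2/K$ to every class and at least $1/(2K)$ to every class other than $y$. If $f_b\ge0$ is nondecreasing in $b$ and $y<K$, then $\sum_{b\ne y}f_b\ge\frac12\sum_bf_b$. The weighted average of $f_b$ therefore lies between $\frac14$ and $2$ times its unweighted average. We apply this to $\sigma_b^2$ and to $\pi_b(t)$.

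Put $\overline\sigma^2=K^{-1}\sum_b\sigma_b^2$, $\nu=\overline\sigma/\sqrt d$ and $\zeta=2\nu/\sqrt\delta$. Since $\operatorname{Var}\overline Z\le2\nu^2$, we have $|\overline Z|\le\zeta$ except with probability $\delta/2$.

Each $V_\pm$ is a sum of independent variables in $[0,\sigma_K^2]$, with mean at least $d\overline\sigma^2/8\ge d\sigma_K^2/(8K)$. By Chebyshev's inequality, both are at least $d\overline\sigma^2/16$ except with probability $CK/d$. Lemma S2 now gives

$$\min_l|\widehat r_{\tau_l}|>\frac{\delta\nu}{32m}$$

except with probability $\delta/2+CK/d$.

Consider a level $\tau>\frac12$. Let $t_\kappa>0$ solve $t=\kappa\overline\pi(t)$, and put $t_*=\min(t_\kappa,\sigma_K)$. Then $\kappa\overline\pi(t_*)\ge t_*$, with equality if $t_*<\sigma_K$. We also have $\overline\pi(t_*)\ge c\sigma_K/K$ and $\operatorname{Var}\widehat\pi(t_*)\le\sigma_K^2/d$. Thus, except with probability $CK^2/d\le C/K$,

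$$\overline\pi(t_*)/8\le\widehat\pi(t_*)\le3\overline\pi(t_*).$$

On these events, suppose that $r=\widehat r_\tau$ satisfies $2\zeta<|r|<\sigma_K$. Since $r\ge\overline Z\ge-\zeta$, it is positive, and (1) gives $r/2\le\kappa\widehat\pi(r)\le3r/2$. The function $\widehat\pi$ is nonincreasing, so:

- if $r\le t_*$, then $3r/2\ge\kappa\widehat\pi(t_*)\ge t_*/8$;
- if $r>t_*$, then $r/2\le\kappa\widehat\pi(t_*)\le3t_*$.

In both cases $r\in[t_*/12,6t_*]$. Levels below $\frac12$ follow by reflection, and $\widehat r_{1/2}=\overline Z$.

Mark every shell that meets $[\delta\nu/(32m),2\zeta]$, $[\sigma_K,\infty)$, or one of the at most $m$ intervals $[t_*/12,6t_*]$. This marking does not depend on $y$ and has the required size. ∎

#### S2.4 Completion of the proof

There are at most $2+\log_2\rho$ nonempty windows, so Lemma S1(i) proves part (a). Lemmas S1(i) and S3 prove part (b).

For part (c), we may assume $m\le\log(md)$, since otherwise it follows from (b). Take the marking of Lemma S4. Replace the neighbor messages in each interval $\pm U_\Gamma$ by their average within that interval. The resulting multiset is a function of $T$. It has the original mean and the original value of $\widehat\pi(t)$ whenever $|t|$ lies in a marked shell. On the event of Lemma S4, its expectiles therefore equal $\mathbf r_m$.

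Set aside class $K$ and the set $A$ of Lemma S3. Applying (P3) and Lemma S1(ii) to the remaining classes gives

$$K\operatorname{Acc}(\mathbf r_m)\le1+C\log K+\delta K+Cm+C\log(md)+C\big(m+\log\tfrac1\delta\big)\lambda^{1/3}.$$

This proves (c). ∎

### S3 Proof of Theorem 2

Put $q'=(nq-1)/d\in(0,q)$. Under $P_y$, the mean of $\widehat\pi(t)$ is

$$\widetilde\pi_y(t)=(1+q')\overline\pi(t)-q'\pi_y(t).\tag{S4}$$

#### S3.1 One level

We may assume $\lambda\ge K^3$. Then $nq\ge2$ and $q'\ge q/4$. At $\tau=\frac23$ we have $\kappa=1$, so the population center $t_y$ solves $t=\widetilde\pi_y(t)$. It lies in $(0,1)$, because $\widetilde\pi_y(0)\le2\varphi(0)<1$.

For $t\in[0,1]$ and $\sigma\in[1,2]$, we have $\partial_\sigma\mathbb E(\sigma\xi-t)_+=\varphi(t/\sigma)\ge\varphi(1)$. Thus $\widetilde\pi_y-\widetilde\pi_{y+1}\ge q'\varphi(1)/K$ on $[0,1]$. The slope of $t-\widetilde\pi_y(t)$ lies in $[1,2]$, so $t_y-t_{y+1}\ge cq/K$.

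By (1),
$$|\widehat r_{2/3}-t_y|\le|t_y-\overline Z-\widehat\pi(t_y)|.$$
The variable inside the right-hand absolute value has mean zero and variance at most $16/d$. Chebyshev's inequality bounds the error probability by $CK^2/(q^2d)\le CK^3/\lambda$. This proves (a).

#### S3.2 Decoding from local averages

Use the scales (3), and write $s_g=B^{-g}$. We consider only nonempty groups. Group $0$ has $k$ classes, as does every other group except possibly the last. By increasing $C_\delta$, we may assume that $K$, $d$, $k\ge\sqrt{\log K}$ and $\lambda/k^3\ge C_\delta/8$ are all sufficiently large in terms of $\delta$.

A *probe* for group $g$ is a unimodal function $\omega_g$ satisfying

$$\tfrac13\mathbf 1_{[5s_g,6s_g]}\le\omega_g\le\mathbf 1_{[3s_g,8s_g]}.$$

Put $a_g(b)=\int\omega_g\,dG_b$. For $\sigma\in[1,2]$, the density of $\mathcal N(0,\sigma^2)$ and its $\sigma$-derivative are bounded below on $[3,8]$ by a positive constant. Hence there is an absolute $c_0\in(0,1)$ such that, for all probes and all distinct $b,b'$ in group $g$,

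$$a_g(b)\ge2c_0,\qquad|a_g(b)-a_g(b')|\ge c_0/k.\tag{S5}$$

If $b$ belongs to a group $g'\ne g$, then $G_b([3s_g,8s_g])\le2B^{-|g-g'|}$. This follows from the maximum of the density when $g'<g$, and from Markov's inequality when $g'>g$. Fix $B=2/c_0$. Then

$$a_g(b)\le c_0\ \text{ for $b$ outside group $g$},\qquad F_y([3s_g,8s_g])\le p:=10k/K.\tag{S6}$$

**Lemma S5.** *Assume the conditions of Theorem 2(b). Suppose that, with probability at least $1-\delta/2$ under every $P_y$, a statistic determines a probe $\omega_g$ and its average $\widehat\omega_g=d^{-1}\sum_j\omega_g(Z_j)$ for each group. The probes may depend on the data. Then the statistic has accuracy at least $1-\delta$.*

*Proof.* Compute

$$X_g=\frac{(1+q)\int\omega_g\,d\overline F-\widehat\omega_g}q.$$

Output a class $b$ with $|X_g-a_g(b)|\le c_0/(3k)$, where $g$ is the group of $b$. Suppose that $|X_g-a_g(y)|$ is at most $c_0/(3k)$ for the group of the true label $y$, and at most $c_0/3$ for every other group. Then (S5) and (S6) show that $y$ is the only possible output.

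Let $\Delta_g$ be the largest difference between the empirical neighbor law and $F_y$ over subintervals of $[3s_g,8s_g]$. The superlevel sets of a probe at positive heights are such intervals. By (2), uniformly over probes,

$$q|X_g-a_g(y)|\le\Delta_g+1/d.$$

For $0<x\le p$, we have $P_y(\Delta_g>x)\le Ce^{-cnx^2/p}$. To see this, let $N$ count the neighbor messages in $[3s_g,8s_g]$. Bernstein's inequality shows that $N/n$ is within $x/2$ of its mean except with probability $2e^{-cnx^2/p}$. On that event $N\le2np$. Conditionally on $N$, (F2) applied to these messages bounds the probability of a further discrepancy of $x/2$ by $2e^{-n^2x^2/(8N)}$.

Take $x=c_0q/(6k)$ for the true group and $x=c_0q/6$ for the others. Since $nq\ge\lambda/2$, we have $1/d\le c_0q/(6k)$. The required bounds therefore fail with probability at most

$$Ce^{-c\lambda/k^3}+CKe^{-c\lambda/k}.$$

As $k^2\ge\log K$ and $\lambda/k^3$ is large, this is at most $\delta/2$. ∎

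#### S3.3 Obtaining the probes

Call $[3s_g,4s_g]$, $[5s_g,6s_g]$ and $[7s_g,8s_g]$ the *target intervals* of group $g$. A tent function of height one with one knot in each is a probe. It is a linear combination of the three functions $(z-t)_+$ at its knots. It therefore suffices to know one point $t$ in every target interval, together with $\widehat\pi(t)$.

**ReLU means.** Use the midpoints of the target intervals.

**Quantiles.** Identify $\overline F$ with its distribution function, and use the levels $\overline F(3.5s_g)$ and $\overline F(7.5s_g)$. Every subinterval of $[3s_g,8s_g]$ of length $s_g/2$ has $\overline F$-mass at least $ck/K$. Group $g$ supplies this mass if it is full, and group $g-1$ supplies it otherwise.

The empirical distribution function of all messages differs from $\overline F$ by at most $q+1/d\le3/K$ plus the sampling error of the neighbors. Both $k$ and $nk^2/K^2\ge n/M^2$ are large. By (F2), the two quantiles lie in $(3s_g,4s_g]$ and $(7s_g,8s_g]$, simultaneously for all $g$, with probability at least $1-\delta/2$. The indicator of the interval between them is a probe, and their ranks determine its average.

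**Expectiles.** Include the level $\frac12$, which gives $\overline Z$. By (1), it suffices that each target interval contain an expectile at another level.

First suppose that $m<d^6$. The choice of $c_1$ gives $3M+1\le m$ and $B^M\le d^{1/4}$. For each midpoint $t$, use the level with $\kappa=t/\overline\pi(t)$. Group $0$ ensures $\overline\pi(t)\ge ck/K\ge c/M$. By (S4), $|\widetilde\pi_y(t)/\overline\pi(t)-1|\le C/k$. Both $\widehat\pi(t)$ and $\overline Z$ have variance at most $4/d$, and $t\ge d^{-1/4}$. Chebyshev's inequality gives

$$|\widehat\pi(t)/\overline\pi(t)-1|\le\tfrac1{50},\qquad|\overline Z|\le\tfrac t{50}$$

at all midpoints, except with probability $CM^3/d+Cd^{-1/2}\le\delta/2$. By (1), the corresponding expectile is within $t/25<s_g/2$ of $t$, as required.

Now suppose that $m\ge d^6$. Then $d^2\le m^{1/3}$ and $B^M\le m^{1/3}$. Let $m'$ be the largest even integer at most $m$, and use the levels $l/m'$ for $1\le l<m'$. Except with probability

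$$2^{-d}+e^{-cn(k-1)/K}+4/d\le\delta/2,$$

we have $\min Z_j<0$, $\max Z_j>8$ and $\max|Z_j|\le d$. The map $\tau\mapsto\widehat r_\tau$ increases continuously from $\min Z_j$ to $\max Z_j$. Apart from finitely many points, its derivative is

$$\frac{\sum_j|Z_j-\widehat r_\tau|}{\tau\,\#\{j:Z_j>\widehat r_\tau\}+(1-\tau)\,\#\{j:Z_j<\widehat r_\tau\}}\le2d^2,$$

because both counts are at least one. The chosen expectiles therefore cut the sample range into pieces of length at most $4m^{-2/3}$. Each target interval has length at least $m^{-1/3}$, so it contains at least two of them. One of these has level different from $\frac12$.

Lemma S5 now proves all three assertions of (b). ∎

### S4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\mu=\min\{m,\log(mK)\}$. For large $K$,

$$1\le\mu\le\log(mK)\le2K/\sqrt{\log K}.$$

For the lower bound, suppose that accuracy $\alpha$ is attained at size $d$. We may assume $d\le K^4$, so $\log(md)\le4\log(mK)=o(K)$. Theorem 1(b) and $\lambda\le4d/K$ give

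$$d\ge c_\alpha K^4/\log^3(mK).$$

This proves the claim when $m\ge\log(mK)$. Otherwise $\log(mK)\le2\log K$, and the same display gives $d\ge K^3$ for large $K$. Theorem 1(c) with $\delta=\alpha/2$ then yields $\alpha K/2\le C\log K+C_\alpha m\lambda^{1/3}$. Hence $d\ge c_\alpha K^4/m^3$. This argument holds for every $\eta<1/K$.

For the upper bound, take $d=\lceil AK^4/\mu^3\rceil$ with $A$ large in terms of $\alpha$. Since $\eta\le1/(2K)$, we have $nq>1$, $d\ge K$ and $\lambda\ge cA(K/\mu)^3$. If $c_1\mu<1$, apply Theorem 2(a). Otherwise apply Theorem 2(b) with $M=\lfloor c_1\mu\rfloor$ and $\delta=1-\alpha$. Its conditions hold because $c_1\mu/2\le M\le K/\sqrt{\log K}$ and $\mu\le\min\{m,\log(md)\}$. ∎

*Proof of Corollary 1.* For large $K$, we have $nq>1$ and $\lambda\asymp K^{3-3a}$. Take $M=\lceil AK^a\rceil$ with $A$ large in terms of $\alpha$. Since $a<\frac45$, we have $d/M^2\to\infty$. Theorem 2(b) therefore applies to $3M$ ReLU means, to $2M$ quantiles and to $\lceil e^{M/c_1}\rceil$ expectiles.

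Conversely, suppose that $m$ expectiles attain accuracy $\alpha$ on some scales. Theorem 1(b) gives $\alpha K\le C\log(md)K^{1-a}$. Since $\log d=O(\log K)$, it follows that $\log m\ge c_\alpha K^a$ for large $K$. ∎
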